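\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Proba}[1]{\mathrm{Pr}\left(#1\right)}
\newcommand{\E}[1]{\mathds{E}\left[#1\right]}
\newcommand{\hatbf}[1]{\hat{\mathbf{#1}}}

\begin{document}

\title{A Counting Proof for No-Regret Caching under Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache that sees only a random sample of its requests can compete with the best static allocation by storing the files with the largest randomly perturbed counts. Ben Mazziane, Faticanti, Alouf, and Neglia proved this for their policy \texttt{NFPL} through a reduction to the Kalai--Vempala theorem on Follow-the-Perturbed-Leader. We give a short direct proof that uses no result from online learning. At each integer level, the first files whose perturbed counts reach that level receive a medal. Counting the medals once by level and once by request gives the regret bound for all three variants of the policy, every batch size, and every sampling rate, with a smaller constant. After retuning the noise, the same count improves the dependence on the observation probability $p$ from $1/p$ to $1/\sqrt{p}$.
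\end{abstract}

\begin{IEEEkeywords}
Caching, Online learning, Follow-the-Perturbed-Leader, Double counting.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A cache holds a small part of a large catalog close to its users and must choose that part before it knows what they will ask for. When no statistical model of the demand can be trusted, a policy is judged by its \emph{regret}: the number of hits that it loses, in the worst case, against the best fixed content chosen in hindsight~\cite{paschos}.

Storing the most requested files so far has linear regret. Adding noise to the counts, as in Follow-the-Perturbed-Leader (\texttt{FPL})~\cite{hannan,kv}, makes the regret sublinear~\cite{bbs}. Ben Mazziane, Faticanti, Alouf, and Neglia~\cite{source} showed that this remains true when the policy sees each request only with probability~$p$, counts a request that it sees only with probability~$q$, and updates the cache only once every~$B$ requests. For a cache of capacity~$C$ and $T$ requests, their main theorem~\cite[Thm.~2]{source} states that the three variants of their policy \texttt{NFPL} have equal regret and that
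\begin{equation}\label{e:source}
\mathcal{R}_T(\texttt{NFPL})\le \frac{2\sqrt{2BC}}{pq}\left(\sqrt{T}+\frac{B}{2\sqrt{T}}\right).
\end{equation}
Their proof encodes batched caching as online linear learning, compares it with a second learning problem built from rescaled samples, and applies the theorem of Kalai and Vempala~\cite{kv} to that problem.

\subsection{Contributions}

\textit{We prove this theorem from first principles by counting one quantity in two ways.}

Think of the files as runners whose positions are their perturbed counts. At every integer beyond the starting zone, give a medal to the first~$C$ runners to arrive. A static cache contains only~$C$ files, so at no level can its arrivals outnumber the medals. On the other hand, a request that wins a medal is a hit, unless a single uniform variable falls in an interval of length~$B$. These two observations give Theorem~\ref{th:regret}.

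The proof needs no auxiliary learning problem, clairvoyant algorithm, induction, or potential function. Batching only sets the length of the interval, and sampling only contributes a factor~$pq$ to two expectations. The resulting bound is at most three quarters of~\eqref{e:source}. With another noise amplitude, the same argument gives regret $\mathcal{O}(\sqrt{CT(B+1/(pq))})$ (Corollary~\ref{co:tuned}). For completeness, we also verify the running times stated in~\cite{source} (Theorem~\ref{th:time}), following the ideas of that paper.

\subsection{Road map}

Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:background} reviews the existing proofs. Section~\ref{sec:nfpl} recalls the policy and states the results. Section~\ref{sec:conclusion} concludes. The complete proofs follow the references, in Section~\ref{sec:supp}.

\section{Problem Formulation}\label{sec:problem}

We use the model of~\cite{source}. A cache stores~$C$ files from a catalog~$\mathcal{I}$ of $N>C$ files. An oblivious adversary fixes a request sequence $\mathbf{f}=(f_1,\ldots,f_T)\in\mathcal{I}^T$. The policy observes request~$t$ if $\delta_t=1$, where $\delta_1,\ldots,\delta_T$ are independent Bernoulli variables with mean $p\in(0,1]$.

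Let $S(t)$ be the content chosen by a policy~$\mathcal{A}$ after step~$t$, with $S(0)$ the initial content. Request~$t$ is a \emph{hit} if $f_t\in S(t-1)$, whether or not it is observed. The policy and the best static cache collect, respectively,
\[
H=\sum_{t=1}^T\mathds{1}(f_t\in S(t-1)),\quad
H^*=\max_{|S|=C}\sum_{t=1}^T\mathds{1}(f_t\in S)
\]
hits. The regret is
\begin{equation}
\mathcal{R}_T(\mathcal{A})=\sup_{\mathbf{f}\in\mathcal{I}^T}\big(H^*-\E{H}\big),
\end{equation}
where the expectation covers the observations and the random choices of the policy. Hits and misses add up to~$T$, so this agrees with the definition by misses in~\cite{source}.

\section{Background and Related Work}\label{sec:background}

This section serves for comparison and credit. Our proofs invoke none of the results quoted in it.

\subsection{Online linear learning and FPL}

\texttt{FPL} goes back to Hannan~\cite{hannan}. The standard analysis, by Kalai and Vempala~\cite{kv}, has three steps. An induction shows that \emph{Be-the-Leader}, an algorithm that sees one round ahead, has no regret. A second step bounds what this algorithm loses through the perturbation. Finally, the overlap of two translated $N$-dimensional cubes relates it to \texttt{FPL}. Hartline~\cite[Secs.~2.4--2.6]{hartline} gives a recent concise account of this route for the choice of a single action, with geometric noise and a coupling in place of the cubes. The other usual route smooths the value of the best decision and bounds the Hessian of the resulting potential~\cite{alst,cohen}.

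\subsection{Online learning for caching}

\begin{table*}[t]
\centering
\caption{Regret analyses of perturbed-count caching policies.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|p{7.2cm}|l|}
\hline
\textbf{Analysis} & \textbf{Setting} & \textbf{Ingredients} & \textbf{Regret bound}\\ \hline
\cite{bbs} & Gaussian noise, $B=pq=1$ & Smoothed potential, Taylor expansion, Hessian bound, expected maximum of Gaussians & $\mathcal{O}((\ln N)^{1/4}\sqrt{CT})$\\ \hline
\cite{source} with \cite{kv} & \texttt{NFPL} & Linear encoding of batches, auxiliary problem, comparison of costs and optima, Be-the-Leader and its perturbed form, overlap of cubes & Eq.~\eqref{e:source}\\ \hline
Theorem~\ref{th:regret} & \texttt{NFPL} & One double count, probability of one interval & $\big(1+\frac{1}{2pq}\big)\sqrt{2BCT}$\\ \hline
\end{tabular}
\end{table*}

Paschos et al.~\cite{paschos} obtained sublinear regret for fractional caching by a gradient method. Table~\ref{tab:comparison} lists the analyses based on perturbed counts that are closest to ours.

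\noindent\textbf{FPL.} Bhattacharjee, Banerjee, and Sinha~\cite{bbs} analyze Gaussian noise under full observation by the potential method. They also prove that, for $N\ge 2C$ and large~$T$, every policy has regret $\Omega(\sqrt{CT})$. Mukhopadhyay and Sinha~\cite[Sec.~III-B]{ms} bound the probability that the Gaussian policy changes its content by conditioning on the $C$-th largest perturbed count among the files that were not requested. We borrow this conditioning. They use it for the switching cost and take the bound on lost hits from~\cite{bbs}.

\noindent\textbf{NFPL.} The reduction from sampled requests to~\cite{kv} appears in~\cite{noisy} and is developed in~\cite{source}. The fact that only the marginal law of the noise matters, and the lazy noise recalled below, come from~\cite{kv} and are applied to caching in~\cite{source}.

\noindent\textbf{This paper.} Our bound has the same two terms as that of~\cite{kv}, one for the size of the noise and one for the delay in reacting to requests. The medal count takes over the role of Be-the-Leader, and can be viewed as a level-by-level form of that lemma for counters that grow in unit steps. We have not seen it used to analyze \texttt{FPL}. It is specific to such counters, so it does not replace the auxiliary result on general linear costs in~\cite[Lem.~1]{source}.

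\section{The NFPL caching policy}\label{sec:nfpl}

\subsection{Policy description}\label{ss:policy}

The policy~\cite[Alg.~1]{source} has an integer batch size $B\ge1$, a sampling probability $q\in(0,1]$, and a noise amplitude $\eta>0$, which is set to $\sqrt{BT/(2C)}$ in~\cite{source}. It draws independent Bernoulli variables~$\beta_t$ with mean~$q$ and \emph{counts} request~$t$ if $z_t=\delta_t\beta_t$ equals~$1$. The entries of $\mathbf{z}=(z_1,\ldots,z_T)$ are thus independent with mean~$pq$, and the counter of file~$f$ is
\[
\hat n_f(t)=\sum_{u=1}^{t}z_u\,\mathds{1}(f_u=f).
\]
The cache is updated at $t=0$, and at each later multiple~$t$ of~$B$ for which one of the last~$B$ requests was counted. An update stores the~$C$ files with the largest values of $\hat n_f(t)+\gamma_{t,f}$. The initial noise vector~$\boldsymbol{\gamma}_0$ is uniform on $[0,\eta]^N$ and independent of~$\mathbf{z}$. The later ones depend on the variant:
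\begin{enumerate}
\item \textbf{S-NFPL} keeps $\boldsymbol{\gamma}_t=\boldsymbol{\gamma}_0$.
\item \textbf{D-NFPL} draws an independent copy of~$\boldsymbol{\gamma}_0$.
\item \textbf{L-NFPL} takes, componentwise,
\begin{align}
\boldsymbol{\gamma}_t&=\boldsymbol{\gamma}_0+\eta\left\lceil\frac{\hatbf{n}(t)-\boldsymbol{\gamma}_0}{\eta}\right\rceil-\hatbf{n}(t)\nonumber\\
&=(\boldsymbol{\gamma}_0-\hatbf{n}(t))\bmod\eta.\label{e:lazy}
\end{align}
\end{enumerate}
The counters are determined by~$\mathbf{z}$, and a fixed shift modulo~$\eta$ preserves the uniform law. All three variants therefore satisfy the following assumption, which leaves the dependence between different noise vectors unrestricted.

\begin{assumption}\label{as:uniform}
Conditionally on~$\mathbf{z}$, the noise vector used at each update is uniform on $[0,\eta]^N$.
\end{assumption}

\subsection{Regret guarantees}\label{ss:regret}

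\begin{theorem}\label{th:regret}
For every $\eta>0$, all choices of noise that satisfy Assumption~\ref{as:uniform}, including the three variants of \texttt{NFPL}, give the same regret, and
\begin{equation}\label{e:main}
\mathcal{R}_T(\texttt{NFPL})\le\frac{C\eta}{pq}+\frac{BT}{\eta}.
\end{equation}
In particular, for $\eta=\sqrt{BT/(2C)}$,
\begin{equation}\label{e:tuned}
\mathcal{R}_T(\texttt{NFPL})\le\Big(1+\frac{1}{2pq}\Big)\sqrt{2BCT}\le\frac{3\sqrt{2BCT}}{2pq},
\end{equation}
which implies~\eqref{e:source}.
\end{theorem}

\noindent\textbf{Difficulty in proving Theorem~\ref{th:regret}.} As pointed out in~\cite{source}, the cache is selected by ranking sums of binomial and uniform variables, and its law is hard to describe. We never need that law. One half of our argument holds for every outcome, and the other conditions on everything except the noise of the requested file.

\begin{IEEEproof}[Sketch of the proof]
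Use static noise, and give a medal to the first~$C$ files whose perturbed counts reach each integer above~$\eta$. Counted by level, the expected number of medals is at least $pqH^*-C\eta$. Counted by request, it is at most $pq(\E{H}+BT/\eta)$. Section~\ref{proof:regret} gives the complete proof.
\end{IEEEproof}

\noindent\textbf{Dependence on the sampling rate.} Only the first term of~\eqref{e:main} involves~$pq$. Taking $\eta=\sqrt{pqBT/C}$ therefore already gives regret at most $2\sqrt{BCT/(pq)}$. This square-root dependence is the one known for label-efficient prediction with experts~\cite{cls}. One gains a little more by noting that uncounted requests do not move the counters within a batch (Section~\ref{proof:tuned}).

\begin{corollary}\label{co:tuned}
Let $b=1+pq(B-1)/2$. Under Assumption~\ref{as:uniform}, inequality~\eqref{e:main} holds with~$b$ in place of~$B$. For $\eta=\sqrt{pq\,bT/C}$, it becomes
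\begin{equation}\label{e:additive}
\mathcal{R}_T(\texttt{NFPL})\le 2\sqrt{CT\left(\frac{1}{pq}+\frac{B-1}{2}\right)}.
\end{equation}
\end{corollary}

\subsection{Amortized time complexity}\label{ss:time}

As in the analysis of~\cite{source}, we measure the expected work per request after the one-time initialization. The next statement is~\cite[Thm.~3]{source}, written for a general~$\eta$. It is proved in Section~\ref{proof:time} and plays no part in the regret bound.

\begin{theorem}\label{th:time}
The amortized time complexity is
\begin{itemize}
\item $\mathcal{O}(1+pq\ln C)$ for \texttt{S-NFPL};
\item $\mathcal{O}(1+(N\ln N)/B)$ for \texttt{D-NFPL};
\item $\mathcal{O}(1+(pq\ln C)/\eta)$ for \texttt{L-NFPL}.
\end{itemize}
\end{theorem}

\subsection{Trade-off between the regret and the time complexity}

In~\eqref{e:source}, the penalties for batching and sampling multiply, whereas in~\eqref{e:additive} they add under the square root. Batches of size $B\le 1+2/(pq)$ thus increase~\eqref{e:additive} by a factor of at most~$\sqrt2$, while they divide the sorting term of \texttt{D-NFPL} by~$B$. The amplitude in Corollary~\ref{co:tuned}, like the original one, grows as~$\sqrt T$. Under either choice, \texttt{L-NFPL} has $\mathcal{O}(1)$ amortized time as $T\to\infty$ with the other parameters fixed.

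\section{Conclusion}\label{sec:conclusion}

The regret guarantee of \texttt{NFPL} follows from counting the first~$C$ arrivals at each level. The count handles sampling and batching directly and tightens the known bound. It would be interesting to find a similar argument for networks of caches, where a request can be served from several places.

\section{Supplementary Material}\label{sec:supp}

\subsection{Proof of Thm.~\ref{th:regret}}\label{proof:regret}

Fix~$\mathbf{f}$ and a best static cache~$S^*$ for it. For a step~$t$, let $s=B\lfloor (t-1)/B\rfloor$ be the preceding batch boundary. An update is skipped only when the counters have not changed. Given~$\mathbf{z}$, request~$t$ is therefore served by the top~$C$ entries of $\hatbf{n}(s)$ plus a uniform vector, and ties have probability zero. Hence $\E{H}$ is the same for every noise satisfying Assumption~\ref{as:uniform}, and we may use static noise.

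Call $m_f(t)=\gamma_{0,f}+\hat n_f(t)$ the \emph{score} of file~$f$, and call each integer $\ell>\eta$ a \emph{level}. All scores start below all levels. At step~$t$, only the score of~$f_t$ can move, and it rises by $z_t\le1$, so it reaches at most one new level. At each level, give a \emph{medal} to each of the first~$C$ files that reach it, or to all that reach it if there are fewer. Let~$W$ be the total number of medals.

\vspace{2mm}
\noindent\textbf{Counting by level.} Since $|S^*|=C$, a level awards at least as many medals as there are files of~$S^*$ that reach it. File~$f$ reaches every integer in $(\eta,\hat n_f(T)]$, and there are at least $\hat n_f(T)-\eta$ of these. Thus $W\ge\sum_{f\in S^*}(\hat n_f(T)-\eta)$, and
\begin{equation}\label{e:lower}
\E{W}\ge pqH^*-C\eta.
\end{equation}

\noindent\textbf{Counting by request.} Fix~$t$, write $f=f_t$, and let~$\theta$ be the $C$-th largest score at time~$s$ among the files other than~$f$. Every level $\ell\le\theta$ has given out all its medals by time~$s$. A medal at step~$t$ therefore requires $z_t=1$ and
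\begin{equation}\label{e:gap}
\theta<m_f(t)\le m_f(s)+B.
\end{equation}
Then either $m_f(s)>\theta$, in which case request~$t$ is a hit, or $m_f(s)\in(\theta-B,\theta]$. The latter event has probability at most~$B/\eta$: given~$\mathbf{z}$ and the noise of the other files, $\theta$ is fixed and $m_f(s)$ is uniform on an interval of length~$\eta$. As~$z_t$ is independent of the scores at time~$s$,
\begin{align}
\Proba{\text{medal at }t}&\le pq\,\Proba{m_f(s)>\theta-B}\nonumber\\
&\le pq\big(\Proba{\text{hit at }t}+B/\eta\big).\label{e:upper}
\end{align}

Each step awards at most one medal, so summing~\eqref{e:upper} over~$t$ and using~\eqref{e:lower} gives
\[
pqH^*-C\eta\le\E{W}\le pq\big(\E{H}+BT/\eta\big).
\]
Dividing by~$pq$ proves~\eqref{e:main}. For $\eta=\sqrt{BT/(2C)}$, we have $BT/\eta=2C\eta=\sqrt{2BCT}$, which gives~\eqref{e:tuned}.\hfill$\blacksquare$

\subsection{Proof of Cor.~\ref{co:tuned}}\label{proof:tuned}

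Inequality~\eqref{e:gap} remains true with $K_t=1+\sum_{s<u<t}z_u$ in place of~$B$. This variable is fixed given~$\mathbf{z}$, and $z_t$ is independent of the pair formed by~$K_t$ and the scores at time~$s$. Hence~\eqref{e:upper} holds with $\E{K_t}/\eta=(1+pq(t-1-s))/\eta$ in place of~$B/\eta$. As~$t$ runs from~$1$ to~$T$, the number $t-1-s$ cycles through $0,1,\ldots,B-1$, starting at~$0$, so its average is at most $(B-1)/2$. Therefore $\sum_t\E{K_t}\le bT$, and the regret is at most $C\eta/(pq)+bT/\eta$. Substituting the stated~$\eta$ gives~\eqref{e:additive}.\hfill$\blacksquare$

\subsection{Proof of Thm.~\ref{th:time}}\label{proof:time}

Maintaining the counters costs $\mathcal{O}(1)$ per request. \texttt{D-NFPL} also draws and sorts~$N$ numbers at most~$T/B$ times, which gives its bound.

For the other two variants, define $\boldsymbol{\gamma}_t$ at every step by the formulas of Section~\ref{ss:policy}. At step~$t$, the key $\hat n_f(t)+\gamma_{t,f}$ can change only for $f=f_t$, and only upwards. Keep the~$C$ largest keys in a min-heap, with a pointer from each file to its position. A changed key costs $\mathcal{O}(1+\ln C)$: it is increased if it is in the heap, and otherwise it replaces the root if it exceeds it. The replacements are recorded and applied to the cache at the end of the batch, at constant cost each. It remains to bound the probability of a change.

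For \texttt{S-NFPL}, this probability is~$pq$. For \texttt{L-NFPL}, by~\eqref{e:lazy}, the key is $\hat n_f(t)$ rounded up to the grid $\gamma_{0,f}+\eta\mathbb{Z}$. It changes only when the counter passes the old key, which requires $z_t=1$ and $\gamma_{t-1,f}<1$. Given~$\mathbf{z}$, the variable $\gamma_{t-1,f}$ is uniform on $[0,\eta]$, so this has probability at most $pq\min\{1,1/\eta\}$.\hfill$\blacksquare$

\end{document}
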